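# The Multiplier Rule for Analytic Ordinary Differential Constraints without a Rank Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single integral is minimized, with fixed ends, subject to real-analytic ordinary differential equations on which no rank, index, or closed-range condition is imposed. Every $C^\infty$ minimizer is shown to satisfy the Euler–Lagrange multiplier rule, in Fritz John form, on each component of a dense open set. If the integrand and the minimizer are analytic, the rule holds on the whole interval with a hyperfunction multiplier. The proof rests on a theorem of Lyusternik type, in which the linearized constraint needs a differential right inverse at the given solution only. For $C^\infty$ constraints, the rule is false.

**Key Words.** Multiplier rules, problem of Lagrange, local cone, nonclosed range, differential-algebraic equations, constraint qualification.

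## 1. Introduction

Bender (Ref. 1) gives two multiplier rules for an equality constraint $h(x)=0$ in infinite dimensions. His Corollary 5.2 assumes that the derivative of $h$ has closed range. His Corollary 5.1 dispenses with this and allows the multiplier to be discontinuous, but it assumes that the solutions of the linearized equation are tangent to the constraint set. The difficulty is to verify this assumption, since Lyusternik's theorem is unavailable when the range is not closed.

The difficulty is already present in the problem of Lagrange:

$$\text{minimize }\int L(t,x,\dots,x^{(r)})\,dt\quad\text{subject to}\quad \varphi(t,x,\dots,x^{(r)})=0. \tag{1}$$

The classical theory assumes that the Jacobian of $\varphi$ with respect to the highest derivatives has full row rank (Ref. 2). Later rules assume a prescribed index (Ref. 3), constant ranks for the differentiated constraints (Ref. 4), or a calmness condition (Ref. 5). Rules for nonregular mixed constraints can degenerate so far as to hold at every admissible arc (Ref. 6). The Nash–Moser method (Refs. 7 and 8) tolerates a nonclosed range, but it asks for right inverses of the linearizations at all nearby arcs.

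A simple illustration is the constraint $y+uy'-u^2=0$ at the arc $u=y=0$. The linearization is $(u,y)\mapsto y$. As a map from $C^1$ to $C^0$, it has dense, nonclosed range. It has an obvious right inverse among differential operators, whereas the linearizations at nearby arcs with $y'=2u\ne0$ have none.

It is shown here that, for analytic $\varphi$ and $C^\infty$ minimizers, the multiplier rule needs no qualification. The results are as follows.

(a) The rule holds on each component of a dense open set (Theorem 5.1). If $L$ and the minimizer are analytic, it holds on the whole interval with a hyperfunction multiplier (Theorem 5.2).

(b) Suppose that the linearization at an analytic solution has a right inverse which is a differential operator with analytic coefficients. Then every smooth, compactly supported solution of the linearized equation is tangent to the constraint set (Theorem 4.1). This gives a rule for general cost functions and inequality constraints, with a distribution as multiplier (Theorem 5.3).

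(c) Both (a) and (b) fail if $\varphi$ is merely $C^\infty$ (Example 6.1).

Only one independent variable is considered. The right inverse first produces a formal solution, which may diverge. The main step, in Section 3, shows that this formal solution satisfies a second system, which off a hypersurface has full rank, is controllable, and implies the given constraint. In Section 4, the second system is solved exactly along arcs which cross that hypersurface.

## 2. Notation and Preliminary Results

Throughout, $I$ is an open interval, $D$ is the total derivative with respect to $t$, and $j^kx=(x,\dots,x^{(k)})$. An arc $x_0\in C^\infty(I,R^n)$ is given. The function $\varphi$ has values in $R^m$, $m\geq1$, and is real analytic near the graph of $j^rx_0$. Put

$$h(x)=\varphi(t,j^rx),\qquad T=\sum_{j\le r}\varphi_{x^{(j)}}(t,j^rx_0)D^j,$$

and assume that $h(x_0)=0$. A star on a differential operator denotes its formal adjoint.

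For $[a,b]\subset I$ and $k\ge r$, let $C_0^k[a,b]$ be the space of $C^k$ arcs on $I$ vanishing outside $[a,b]$, with the $C^k$ norm. Let

$$A_k[a,b]=\{\xi\in C_0^k[a,b]:h(x_0+\xi)=0\}.$$

**Definition 2.1.** For a subset $A$ of a normed linear space, with $0\in A$, the *local cone* $\mathrm{LC}[A;0]$ is the set of limits of sequences $\xi_i/\epsilon_i$, where $\xi_i\in A$ and $\epsilon_i\downarrow0$. It is closed.

**Definition 2.2.** A *right inverse* of $T$ is a matrix differential operator $Q$, with $C^\infty$ coefficients, such that $TQ=1$.

Four known theorems will be used. The first is a special case of Theorem 4.1 of Ref. 1, which refines a result of Nagahisa and Sakawa. The Neustadt derivative in it is the Hadamard directional derivative.

**Theorem 2.1.** Let $X,Y$ be normed linear spaces, and let $Y_-\subset Y$ be a closed convex cone with nonempty interior. Let $f:X\to R$ and $g:X\to Y$ have continuous linear Neustadt derivatives at $0$. Suppose that $0$ is a local minimizer of $f$ on $A\cap g^{-1}(Y_-)$, and let $V\subset\mathrm{LC}[A;0]$ be a subspace. Then there exist $\eta\ge0$ and $y^*\in Y^*$, not both zero, such that $y^*\le0$ on $Y_-$, $y^*g(0)=0$, and $\eta f'(0)+y^*g'(0)$ vanishes on $V$.

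**Theorem 2.2.** (Ref. 9, Chapter 3). Let $K$ be a field with a derivation $D$, and let $K[D]$ be its ring of differential operators. Every matrix over $K[D]$ can be made diagonal by multiplying it on the left and right by invertible matrices. In particular, a finitely generated left $K[D]$-module is the direct sum of a free module and its torsion submodule, and the latter has finite dimension over $K$.

The next theorem is the formal reduction of Hukuhara, Turrittin, and Levelt (Ref. 10; Ref. 11, Chapter 3). Write $\Theta=\epsilon\,\partial/\partial\epsilon$.

**Theorem 2.3.** Let $F$ be a field of characteristic zero, with algebraic closure $\bar F$. Let $\nabla$ be an additive operator on a finite-dimensional vector space over $F((\epsilon))$ such that $\nabla(a\omega)=(\Theta a)\omega+a\nabla\omega$. After extension of scalars to some $\bar F((\epsilon^{1/p}))$, there is a basis in which $\nabla$ acts on coordinates as

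$$\Theta+\operatorname{diag}_\alpha(\Theta S_\alpha+C_\alpha).$$

The $S_\alpha$ are distinct scalar polynomials in $\epsilon^{-1/p}$ without constant term. Each $C_\alpha$ is a matrix over $\bar F$, no two eigenvalues of which differ by a nonzero integer multiple of $1/p$.

**Theorem 2.4.** (*Artin*, Ref. 12). Suppose that a finite system of real-analytic equations has a solution in formal power series in $\epsilon$. Then, for each $N$, it has a convergent solution which agrees with the formal one modulo $\epsilon^N$.

**Remark 2.1.** Introduce unknowns $z_0,\dots,z_r$ and replace the constraint by

$$z_j'-z_{j+1}=0\quad(j<r),\qquad\varphi(t,z_0,\dots,z_r)=0.$$

In the inhomogeneous linearized system, the variations of $z_1,\dots,z_r$ can be eliminated successively, leaving an equation with operator $T$. Hence a right inverse of $T$ yields one for the new system, and analyticity of the coefficients is preserved. Theorems 4.1 and 4.2 for the new system imply the same theorems for the old one, by projection onto $z_0$.

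From here to the end of Section 4, $T$ is assumed to have a right inverse $Q$. By Remark 2.1, it may also be assumed in the proofs that $r=1$ and that $\varphi$ is a polynomial in $x'$, with coefficients analytic on a neighborhood $U$ of the graph of $x_0$.

Put $\Pi=1-QT$, so that $T\Pi=0$, $\Pi Q=0$, and $\Pi^2=\Pi$. Write $h(x_0+\xi)=T\xi+R(t,j^1\xi)$, where $R$ is of second order in $j^1\xi$. Let $v=(v_1,\dots,v_n)$ and its derivatives be indeterminates. The equation

$$\hat\xi=\epsilon\Pi v-QR(t,j^1\hat\xi) \tag{2}$$

determines recursively the *formal solution*

$$\hat x=x_0+\hat\xi=\sum_{i\ge0}\epsilon^iX_i,\qquad X_1=\Pi v,\qquad h(\hat x)=0.$$

Here $X_i$ is a homogeneous polynomial of degree $i$ in finitely many derivatives of $v$. Its coefficients are smooth in $t$, and are analytic if $x_0$ and the coefficients of $Q$ are analytic. For a function $f$ of $t$ and a jet of $x$, the series $f(\hat x)$ is defined by Taylor expansion at the jet of $x_0$.

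## 3. Regular Equations for the Formal Solution

Fix $t_0\in I$. Let $\mathcal A_0$ be the algebra over the rationals generated by $t$, the components of $x$, the coefficients of $\varphi$, and all their partial derivatives. Put

$$\mathcal A_l=\mathcal A_0[x',\dots,x^{(l)}],\qquad\mathcal A=\bigcup_l\mathcal A_l.$$

This algebra is countable, and it is closed under $D$ and under partial differentiation.

Let $\Bbbk=R((t-t_0))$, $F=\Bbbk(v,v',\dots)$, and $\hat K=F((\epsilon))$. Let $B\subset\hat K$ be the ring of series $\sum_{i\ge0}\epsilon^ib_i$ in which $b_i\in\Bbbk[v,v',\dots]$ is homogeneous of degree $i$. Replacing functions of $t$ by their Taylor series at $t_0$ turns $f(\hat x)$ into an element $\hat f$ of $B$. The set

$$P=\{f\in\mathcal A:\hat f=0\}$$

is a prime ideal which is stable under $D$ and contains the components of $\varphi$. The fraction field $K$ of $\mathcal A/P$ is a subfield of the fraction field of $B$.

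The order in $\epsilon$ is denoted by $\operatorname{ord}$. On $\hat K$, the derivation $D$ does not lower order. The order of a vector in a finite-dimensional space over $\hat K$ is the least order of its coordinates. A change of basis alters it by a bounded amount.

**Definition 3.1.** In the vector space over $K$ with basis $dx_i^{(j)}$, $1\le i\le n$, $j\geq 0$, put

$$df=\sum_{i,j}\widehat{\partial f/\partial x_i^{(j)}}\;dx_i^{(j)},\qquad D(a\,dx_i^{(j)})=(Da)\,dx_i^{(j)}+a\,dx_i^{(j+1)}.$$

Let $\mathcal R$ be the span of the $df$, $f\in P$, and let $\Omega$ be the quotient by $\mathcal R$.

Since $D\,df=d\,Df$, the space $\Omega$ is a left $K[D]$-module generated by $dx_1,\dots,dx_n$.

**Theorem 3.1.** The module $\Omega$ is free.

Freeness is the algebraic form of controllability (Fliess, Ref. 13). Two lemmas precede the proof. Let $\mathcal T$ be the torsion submodule of $\Omega$, and put $\hat\Omega=\hat K\otimes_K\Omega$ and $\hat{\mathcal T}=\hat K\otimes_K\mathcal T$. By Theorem 2.2, $\hat{\mathcal T}$ has finite dimension and $\hat\Omega/\hat{\mathcal T}$ is free over $\hat K[D]$.

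For $w\in R[t]^n$, let $\delta_w$ be the derivation of $\hat K$ which is zero on $\Bbbk$, sends $v^{(j)}$ to $w^{(j)}$, and acts coefficientwise in $\epsilon$. For $\delta=\delta_w$ or $\delta=\Theta$, define a $\hat K$-linear map

$$i_\delta:\hat\Omega\to\hat K,\qquad i_\delta(dx^{(j)})=D^j\delta\hat x.$$

It is well defined because $i_\delta(df)=\delta\hat f$ by the chain rule, and it commutes with $D$.

The first lemma states that torsion elements can be integrated repeatedly with a fixed denominator.

**Lemma 3.1.** There exist a basis $\omega_1,\dots,\omega_q$ of $\hat{\mathcal T}$ and a nonzero $c\in B$ with the following property. For each basis element $\omega$, there are elements

$$\omega^{[J]}\in c^{-1}(B\omega_1+\dots+B\omega_q),\qquad J=0,1,\dots,$$

such that $D^J\omega^{[J]}=\omega$ and $\operatorname{ord}\omega^{[J]}\to\infty$.

**Proof.** Let $E$ be the quotient of $\hat\Omega$ by the submodule generated by the components of $\Pi\,dx$. First, it is shown that $\hat{\mathcal T}$ embeds in $E$. Suppose that $ba\Pi\,dx=0$, where $a$ is a row of operators and $b$ is a nonzero operator. By (2), $i_{\delta_w}(\Pi\,dx)=\epsilon\Pi w$. Thus $ba\Pi$ annihilates every polynomial $w$, and so it is the zero operator. Since $\hat K[D]$ has no zero divisors, $a\Pi=0$. The submodule therefore contains no nonzero torsion element.

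In $E$, put $e=T\,dx$, so that $dx=Qe$. The linearization of $\varphi$ at $\hat x$ differs from $T$ by an operator whose coefficients are elements of $B$ of positive order. The relation $d\varphi=0$ therefore gives

$$e=Ve, \tag{3}$$

where $V$ is an $m\times m$ operator with coefficients of the same kind. Let $s\ge1$ bound its degree in $D$. Comparison of lowest terms in $\epsilon$ shows that the rows of $1-V$ are independent over $\hat K[D]$. Hence $E$ is a torsion module and has finite dimension.

Let $\Lambda_j^p\subset E$ consist of the sums $\sum_{i\le j}b_iD^ie$, where the $b_i$ are rows with entries in $B$ of order at least $p$. Differentiation of (3) gives

$$\Lambda_j^p\subset\Lambda_{j+s}^{p+1}. \tag{4}$$

Let $j\ge s$. Integration by parts writes an element of $\Lambda_j^p$ as $D\omega'+\omega''$, with $\omega'\in\Lambda_{j-1}^p$ and $\omega''\in\Lambda_0^p\subset\Lambda_j^{p+1}$. Repeat this with $\omega''$, and so on. The resulting series of coefficients converge in $B$, and $D$ is continuous on $E$ in the $\epsilon$-adic topology. Therefore

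$$\Lambda_j^p\subset D\Lambda_{j-1}^p\qquad(j\ge s). \tag{5}$$

By (4) and (5), $\Lambda_j^p\subset D^s\Lambda_j^{p+1}$. Thus every $\omega\in\Lambda_j^0$ equals $D^J\omega^{[J]}$ for some $\omega^{[J]}\in\Lambda_j^{\lfloor J/s\rfloor}$.

Next, $D$ is shown to be injective on $E/\hat{\mathcal T}$, using lattices of the kind introduced by Gérard and Levelt (Ref. 14). In this quotient, let $\Gamma_j$ be the span over $F[[\epsilon]]$ of the components of $D^ie$, $i\le j$. For large $j$, it spans the quotient over $\hat K$. Since $\Gamma_j\subset\epsilon\Gamma_{j+s}$, the $\Gamma_j$ exhaust the quotient. The operator $D$ induces surjective $F[[\epsilon]]$-linear maps

$$\Gamma_j/\Gamma_{j-1}\to\Gamma_{j+1}/\Gamma_j.$$

For large $j$, these modules have finite, nonincreasing lengths, so the maps are bijective for all $j$ beyond some $j_0$. A nonzero vector, multiplied by a suitable power of $\epsilon$, lies in $\Gamma_j\setminus\Gamma_{j-1}$ for some $j>j_0$. Its derivative is then outside $\Gamma_j$, and so is not zero. This proves injectivity. Consequently, $\omega\in\hat{\mathcal T}$ implies $\omega^{[J]}\in\hat{\mathcal T}$.

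Finally, $E$ arises by extension of scalars from a vector space $E_1$ over the fraction field of $B$, and $E_1$ contains $\mathcal T$ and the $\Lambda_j^0$. Fix $j\ge s$ so large that $\Lambda_j^0$ spans $E_1$. Multiply a basis of $\mathcal T$ by an element of $B$ to obtain $\omega_1,\dots,\omega_q\in\Lambda_j^0$, and complete these to a basis of $E_1$. Since $\Lambda_j^0$ is finitely generated over $B$, the coordinates of its elements have a common denominator $c$. ∎

The second lemma is a form of the known integrability of the uncontrollable part of a nonlinear system; compare Ref. 15.

**Lemma 3.2.** There is an additive operator $\nabla$ on $\hat{\mathcal T}$ which commutes with $D$ and satisfies $\nabla(a\omega)=(\Theta a)\omega+a\nabla\omega$.

**Proof.** Write $i=i_\Theta$. For a basis element $\omega$ of Lemma 3.1, $i(\omega)=D^Ji(\omega^{[J]})$ has arbitrarily large order. Hence $i$ vanishes on $\hat{\mathcal T}$.

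The map $f\mapsto df$ induces a derivation $d:K\to\Omega$. The formula $d(a\,dx_l^{(j)})=da\wedge dx_l^{(j)}$ defines $d:\Omega\to\bigwedge^2\Omega$, because $d(a\,df)=da\wedge df$ vanishes for $f\in P$. Extend $i$ to two-forms by $i(\omega\wedge\omega')=i(\omega)\omega'-i(\omega')\omega$. All these maps commute with $D$.

For $a\in K$ and $\omega\in\mathcal T$, the equation $i(\omega)=0$ gives

$$i\,d(a\omega)=(\Theta a)\omega+a\,i\,d\omega.$$

It follows that $\nabla(a\otimes\omega)=(\Theta a)\omega+a\,i\,d\omega$ is a well-defined map from $\hat{\mathcal T}$ to $\hat\Omega$, and it commutes with $D$. Its composition with the projection onto $\hat\Omega/\hat{\mathcal T}$ is a $\hat K[D]$-linear map from a torsion module to a free module, and hence is zero. ∎

**Proof of Theorem 3.1.** Suppose that $\mathcal T\ne0$, and apply Theorem 2.3 to $\nabla$. The derivation $D$ extends uniquely to $\bar F$. In the new basis, it acts on coordinates as $D+\Gamma$ for some matrix $\Gamma$. Commutation with $\nabla$ gives

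$$\Theta\Gamma_{\alpha\beta}+\Theta(S_\alpha-S_\beta)\Gamma_{\alpha\beta}+C_\alpha\Gamma_{\alpha\beta}-\Gamma_{\alpha\beta}C_\beta=
\begin{cases}0,&\alpha\ne\beta,\\ \Theta DS_\alpha+DC_\alpha,&\alpha=\beta.\end{cases}$$

For $\alpha\ne\beta$, the second term has lower order than the others unless $\Gamma_{\alpha\beta}=0$. For $\alpha=\beta$, the condition on the eigenvalues shows that $\Gamma_{\alpha\alpha}-DS_\alpha$ does not involve $\epsilon$.

If $DS_\alpha=0$, then $D$ does not lower order in block $\alpha$. By Lemma 3.1, every $\omega_l$ would then have zero component in that block, which is impossible. Thus the lowest term of $DS_\alpha$ has the form $\epsilon^{-\rho_\alpha}a_\alpha$, where $\rho_\alpha>0$ and $a_\alpha=Du_\alpha\ne0$ for some $u_\alpha\in\bar F$. In block $\alpha$, the operator $D$ multiplies the lowest term of any vector by $\epsilon^{-\rho_\alpha}a_\alpha$.

Choose $\alpha$ with $\rho_\alpha$ least, and write $\rho,a,u$ for its data. Choose a basis element $\omega$ with nonzero component in this block. Then $\operatorname{ord}\omega^{[J]}\ge J\rho-C$, and one fixed coordinate of $\omega^{[J]}$ has lowest term

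$$\epsilon^{J\rho+\rho_0}a^{-J}w_0,$$

where $C$, $\rho_0$, and $w_0\ne0$ are independent of $J$.

Now write $\omega^{[J]}=\sum_l\beta_{Jl}\omega_l/c$, with $\beta_{Jl}\in B$. Then $\operatorname{ord}\beta_{Jl}\ge J\rho-C'$. Only a fixed finite set of coefficients of the coordinates of the $\omega_l/c$ can therefore contribute to the displayed term. Hence there are $c_1,\dots,c_N\in\bar F$, independent of $J$, such that

$$a^{-J}=\sum_ip_{Ji}c_i. \tag{6}$$

Here the $p_{Ji}$ are polynomials over $\Bbbk$ in the derivatives of $v$, all of whose monomials have degree at least $J\rho-C'$.

Apply to (6) an extension to $\bar F$ of the valuation given by the order of vanishing at $v=v'=\dots=0$. Letting $J\to\infty$ shows that $a$ has value at most $-\rho$. So $a$ is not algebraic over $\Bbbk$, and neither is $u$.

Let $v_i^{(j)}$ be a variable of highest order occurring in the monic minimal polynomial of $u$ over $F$, and put $w=v_i^{(j+1)}$. Then

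$$a=Du=a_0+a_1w,\qquad a_1=\partial u/\partial v_i^{(j)}\ne0,$$

where $a_0,a_1$ lie in the algebraic closure $F_0$ of the field generated by $\Bbbk$ and the variables other than $w$. Extend to $\bar F$ the valuation of $F_0(w)$ given by the order of vanishing at $w=-a_0/a_1$. It is nonnegative on every $p_{Ji}$ and positive on $a$. The value of the left side of (6) tends to $-\infty$, while that of the right side is bounded below. This contradiction shows that $\mathcal T=0$. ∎

The equations $G_i$ in the next theorem play the part of a characteristic set in the sense of Ritt (Ref. 16). Their linearization is denoted by $G'$.

**Theorem 3.2.** There exist $G_i\in P\cap\mathcal A_{r_i}$ $(1\le i\le\mu)$, elements $\Delta,H_1\in\mathcal A\setminus P$, and an analytic function $H_2$ on $U\times R^n$ with $\hat H_2\ne0$, such that:

(i) $\Delta$ is a $\mu\times\mu$ minor of the matrix with rows $\partial G_i/\partial x^{(r_i)}$;

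(ii) for some operator $Q_1$ with coefficients in $\mathcal A[1/H_1]$, the coefficients of $G'Q_1-1$ are elements of $P$ divided by powers of $H_1$;

(iii) $\varphi$ vanishes wherever $H_2\ne0$ and all the functions $D^jG_i$ with $r_i+j\le1$ vanish.

**Proof.** Let $P_l=P\cap\mathcal A_l$, and let $\mathcal R_l$ be the span of $dP_l$. Every element of $\mathcal R$ which involves only $dx,\dots,dx^{(l)}$ belongs to $\mathcal R_l$. To see this, take a linear functional on such forms which vanishes on $\mathcal R_l$. Composed with $d$, it defines a derivation from the fraction field of $\mathcal A_l/P_l$ into $K$. In characteristic zero, this derivation extends to $K$. Since $\mathcal A$ is a polynomial ring over $\mathcal A_l$, the extension obeys the chain rule. It therefore extends the functional to one which vanishes on $\mathcal R$, and the assertion follows.

Let $W_l\subset K^n$ be spanned by the rows $\partial f/\partial x^{(l)}$, $f\in P_l$. Differentiation gives $W_l\subset W_{l+1}$. Choose the $G_i$ so that, for every $l$, the rows $\partial G_i/\partial x^{(r_i)}$ with $r_i\le l$ form a basis of $W_l$. This gives (i). By the preceding paragraph and induction, the forms $d(D^jG_i)$ with $r_i+j\le l$ are a basis of $\mathcal R_l$. Hence the rows of $G'$ are a basis of $\mathcal R$ over $K[D]$. By Theorem 3.1, $\mathcal R$ is a direct summand of $K[D]^n$, so $G'$ has a right inverse over $K[D]$. Lifting its coefficients gives (ii).

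Let $\gamma$ be the list of the functions $D^jG_i$ with $r_i+j\le1$. Some maximal minor $\Delta_1$ of its Jacobian with respect to $(x,x')$ is outside $P$. Cramer's rule gives vector fields in $(t,x,x')$, with coefficients in $\mathcal A_1$, which annihilate $\gamma$ and span the tangent spaces of $\{\gamma=0\}$ where $\Delta_1\ne0$. If $f\in P_1$, then $df$ is a combination of the $d\gamma$ over $K$. The same relation holds between the partial derivatives in $t$, because $Df$ and $D\gamma$ belong to $P$. Thus these vector fields map $P_1$ into itself.

In the ring of complex analytic germs at $(t_0,j^1x_0(t_0))$, the germs $f$ with $\hat f=0$ form a prime ideal $\mathfrak p$. It is the ideal of an irreducible germ $Z$. The ideal generated by $P_1$ has finitely many generators and is stable under the vector fields. Consider a nearby point of $Z$ at which $\Delta_1\ne0$. There, these generators vanish to infinite order along the manifold $\{\gamma=0\}$, so they belong locally to the ideal $(\gamma)$. The same is then true of the components of $\varphi$.

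Since $\Delta_1\notin\mathfrak p$, it follows that the zero set of the coherent ideal sheaf

$$\{f:f\varphi_i\in(\gamma)\text{ for all }i\}$$

does not contain $Z$. Its stalk is therefore not contained in $\mathfrak p$. Taking real and imaginary parts gives the same conclusion for the corresponding real-analytic sheaf on $U\times R^n$. By Cartan's Theorem A (Ref. 17), the stalks of that sheaf are generated by global sections. Some global section $H_2$ is thus outside $\mathfrak p$, and it satisfies (iii). ∎

## 4. The Local Cone of the Constraint Set

Put $H=\Delta H_1H_2$, so that $\hat H\ne0$. Let $k$ exceed the orders of $H$ and of the $G_i$. There is no loss in this, since enlarging $k$ only diminishes the local cone. Let $\Sigma\subset P$ consist of the $G_i$, the numerators in Theorem 3.2(ii), and their total derivatives up to order $k$. Assume, for the two lemmas, that $I_0\subset I$ is an open interval such that

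$$f(\hat x)=0\text{ on }I_0\qquad\text{for all }f\in\Sigma. \tag{7}$$

Now substitute a polynomial for $v$. If it vanishes to a sufficiently high order $\nu$ at a point, then every $X_i$ with $i\ge1$ has zero $k$-jet there. Indeed, if $X_1,\dots,X_{i-1}$ vanish to order $\nu_0$ and $Q$ has order $q_0$, then (2) shows that $X_i$ vanishes to order $2(\nu_0-1)-q_0$. This is at least $\nu_0$ when $\nu_0$ is large. Fix such a $\nu$, larger than the order of $\Pi$.

**Definition 4.1.** A polynomial $v$ is *admissible* on $[a,b]\subset I_0$ if it vanishes to order $\nu$ at $a$ and $b$, the series $H(\hat x)$ is not identically zero on $[a,b]$, and its first nonzero coefficient has only zeros of finite order in $[a,b]$.

Write $\bar H=(t-a)(b-t)H$. The use of Weierstrass division in the next lemma follows Artin's proof of his approximation theorem.

**Lemma 4.1.** Let $v$ be admissible, and let positive integers $M,k_1$ be given. For small $\epsilon>0$, there are arcs $\tilde x\in C^\infty[a,b]$ such that:

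(i) $\tilde x=x_0+\epsilon\Pi v+O(\epsilon^2)$ in $C^{k_1}[a,b]$, and $j^k\tilde x=j^kx_0$ at $a$ and $b$;

(ii) $\bar H(\tilde x)$ has finitely many zeros;

(iii) $|f(\tilde x)|\le\epsilon^2|\bar H(\tilde x)|^M$ on $[a,b]$ for all $f\in\Sigma$.

**Proof.** Let $l$ bound the orders of $H$ and of the members of $\Sigma$. It may be assumed that $k_1\ge l$. Write $\bar H(\hat x)=\epsilon^\kappa H_0(t)+\cdots$, and let $e\geq1$ be the largest order of a zero of $H_0$ in $[a,b]$. Let $N$ be a large integer, and put $x^N=\sum_{i<N}\epsilon^iX_i$.

Consider one of the finitely many zeros of $H_0$, translated to $t=0$, and regard $\hat x$ as a formal series in $(t,\epsilon)$. Weierstrass preparation and division give

$$\bar H(\hat x)=\epsilon^\kappa\hat u\hat W,\qquad \hat x=\hat p+\hat W^{M'}\hat q,\qquad M'=M+l+k+1.$$

Here $\hat u$ is a unit, $\hat W$ is a distinguished polynomial in $t$ of degree at most $e$, and $\hat p$ is a polynomial in $t$. The pair $(p,W)=(\hat p,\hat W)$ satisfies

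$$f(p)\equiv0\pmod{W^M}\quad(f\in\Sigma),\qquad\bar H(p)\equiv0\pmod W. \tag{8}$$

If the zero is an endpoint, the pair also satisfies

$$W(0)=0,\qquad j^kp(0)=j^kx_0(0). \tag{9}$$

By Weierstrass division with parameters, (8) and (9) are finitely many analytic equations for the coefficients of $p$ and $W$. Theorem 2.4 gives a convergent solution $(p,W)$ which agrees with $(\hat p,\hat W)$ modulo $\epsilon^N$.

Let $q$ be the Taylor polynomial of $\hat q$ of degree $N$, and put $x^\sharp=p+W^{M'}q$. This function is analytic, and it agrees with $\hat x$ modulo $\mathfrak m^N$, where $\mathfrak m=(t,\epsilon)$. By (8), there are analytic functions $g_f$ and $u$ such that

$$f(x^\sharp)=W^Mg_f,\qquad\bar H(x^\sharp)=Wu.$$

Comparison of orders at the origin gives

$$g_f\in\mathfrak m^{N-l-Me},\qquad u-\epsilon^\kappa\hat u\in\mathfrak m^{N-l-e}.$$

Put $\theta=1/(2e)$. For $N$ large and $|t|\le\epsilon^\theta$, it follows that

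$$|u|\ge \epsilon^\kappa/C,\qquad |g_f|\le C\epsilon^{\theta(N-l-Me)}.$$

Thus (ii) and (iii) hold for $x^\sharp$ in this window.

Choose a smooth cutoff $\chi$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Near each zero, put

$$\tilde x=x^N+\chi(t/\epsilon^\theta)(x^\sharp-x^N),$$

and put $\tilde x=x^N$ elsewhere. Taylor's formula gives $\tilde x-x^N=O(\epsilon^{\theta(N-k_1)})$ in $C^{k_1}$. Together with (9), this proves (i). Outside the windows, $|H_0|\ge\epsilon^{1/2}/C$. There, for $N$ large,

$$|\bar H(\tilde x)|\ge\epsilon^{\kappa+1/2}/C,\qquad f(\tilde x)=O(\epsilon^{\theta(N-k_1)}),$$

which completes the proof of (ii) and (iii). ∎

**Lemma 4.2.** If $v$ is admissible on $[a,b]$, then $\Pi v$, extended by zero, belongs to $\mathrm{LC}[A_k[a,b];0]$.

**Proof.** Take $\tilde x$ from Lemma 4.1. The integers $k_1$ and $c\ge1$ below depend only on $k$ and the data of Theorem 3.2, and $M$ will be $2c$. Constants $C$ are independent of $\epsilon$.

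Let $\sigma$ be a fixed small multiple of $|\bar H(\tilde x)|$, so that $\sigma\le1$ and $\sigma$ has Lipschitz constant at most $1$. Along $\tilde x$, each of $|\Delta|,|H_1|,|H_2|$ is at least $\sigma/C$. All operators below are evaluated along $\tilde x$. For $g=(g_1,\dots,g_\mu)$, with $g_i$ of class $C^{k-r_i}$, write $|g|_*=\max_i|j^{k-r_i}g_i|$.

The first task is to construct an approximate right inverse of $G'$ which loses no derivatives. Let $\sigma(\tau)>0$, put $\delta=\sigma(\tau)/10$, and suppose that $g$ is supported in $[\tau-\delta,\tau+\delta]$. On $[\tau-3\delta,\tau+3\delta]$, solve

$$D^{k-r_i}\big((G'\xi)_i-g_i\big)=0,\qquad 1\le i\le\mu,$$

with zero initial data at the left end, using only the components of $\xi$ which correspond to the columns of $\Delta$. This is a linear system of order $k$ with leading determinant $\Delta$. Its solution satisfies $G'\xi=g$. In normal form, its coefficients are $O(1/\delta)$, so Gronwall's inequality gives $|j^k\xi|\le C\delta^{-1}\sup|g|_*$.

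Choose a cutoff $\zeta$, equal to $1$ to the left of $\tau+\delta$ and to $0$ to the right of $\tau+2\delta$, with $D^j\zeta=O(\delta^{-j})$. The function $w=G'(\zeta\xi)-g$ is supported in $[\tau+\delta,\tau+2\delta]$. On this interval, $\xi$ solves the homogeneous system. Differentiating that system bounds any prescribed number of derivatives of $w$ by a power of $1/\delta$ times $C\sup|g|_*$, provided that $k_1$ is large enough. Put

$$S_\tau g=\zeta\xi-Q_1w.$$

This function is supported in $[\tau-\delta,\tau+2\delta]$, and $G'S_\tau g-g=(1-G'Q_1)w$. By Theorem 3.2(ii) and Lemma 4.1(iii), there is an exponent $c_1$, independent of $M$, such that

$$|j^kS_\tau g|\le C\delta^{-c_1}\sup|g|_*,\qquad |G'S_\tau g-g|_*\le C\epsilon^2\delta^{M-c_1}\sup|g|_*.$$

In each component of $\{\sigma>0\}$, choose a two-sided sequence with $\tau_{i+1}=\tau_i+\sigma(\tau_i)/20$. The intervals of radius $\sigma(\tau_i)/10$ about these points carry a partition of unity $\chi_i$ with $D^j\chi_i=O(\sigma^{-j})$. The tripled intervals have bounded overlap, and on each of them $\sigma$ is comparable to $\sigma(\tau_i)$. On $\{\sigma>0\}$, define

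$$Sg=\sum_iS_{\tau_i}(\chi_ig),\qquad\|\xi\|=\sup\sigma^{-c}|j^k\xi|,\qquad\|g\|_*=\sup\sigma^{-2c}|g|_*,$$

where $c=c_1+k$. With $M=2c$, the preceding estimates give

$$\|Sg\|\le C\|g\|_*,\qquad\|G'Sg-g\|_*\le C\epsilon^2\|g\|_*,\qquad\|G(\tilde x)\|_*\le C\epsilon^2.$$

The functions $D^jG_i$ with $j\le k-r_i$ depend smoothly on the $k$-jet. Hence $E(\xi)=G(\tilde x+\xi)-G(\tilde x)-G'\xi$ satisfies

$$\|E(\xi_1)-E(\xi_2)\|_*\le C(\|\xi_1\|+\|\xi_2\|)\|\xi_1-\xi_2\|$$

for small $\xi_1,\xi_2$. For small $\epsilon$, the map $g\mapsto g-G(\tilde x+Sg)$ is therefore a contraction of a ball of radius $O(\epsilon^2)$. Its fixed point gives $\xi=Sg$ with

$$G(\til x+\xi)=0,\qquad |j^k\xi|\le C\epsilon^2\sigma^c\qquad\text{on }\{\sigma>0\}.$$

Since $\sigma$ has finitely many zeros, including $a$ and $b$, the function $\xi$ extends by zero to an element of $C_0^k[a,b]$. The last estimate also shows that $H_2(\tilde x+\xi)\ne0$ where $\sigma>0$. By Theorem 3.2(iii) and continuity, $h(\tilde x+\xi)=0$ on $[a,b]$. Thus $\tilde x+\xi-x_0$, extended by zero, belongs to $A_k[a,b]$, and it equals $\epsilon\Pi v+O(\epsilon^2)$ in $C^k$. ∎

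**Theorem 4.1.** Let $\varphi$ and $x_0$ be analytic, and let $T$ have a right inverse with analytic coefficients. If $\xi$ is smooth, is supported in $[a,b]\subset I$, and satisfies $T\xi=0$, then

$$\xi\in\mathrm{LC}[A_k[a,b];0]\qquad\text{for every }k\ge r.$$

**Proof.** All coefficients of the series $f(\hat x)$ are analytic in $t$, so (7) holds with $I_0=I$, for any $t_0$. Since $\hat H\neq0$, some coefficient of $H(\hat x)$ is a nonzero polynomial in the derivatives of $v$ at some $\tau\in(a,b)$.

Consider $v=((t-a)(b-t))^\nu w$, with $w$ a polynomial. If that coefficient does not vanish on the jet of $v$ at $\tau$, then $v$ is admissible, by analyticity. Among the $w$ of any sufficiently large fixed degree, this excludes only a proper algebraic subset. Hence $\xi$ can be approximated on $[a,b]$, with any finite number of derivatives, by admissible polynomials $v$. Then $\Pi v\to\Pi\xi=\xi$ in $C^k$, and the result follows from Lemma 4.2 and the closedness of the local cone. ∎

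**Remark 4.1.** Theorem 4.1 establishes, for smooth directions, the tangency condition assumed in Corollary 5.1 of Ref. 1. Nothing is assumed about the linearizations at arcs other than $x_0$.

For smooth $x_0$, the following weaker statement is enough.

**Theorem 4.2.** Let $\varphi$ be analytic, let $x_0$ be smooth, and let $T$ have a right inverse. Let $k\geq r$ and $\psi\in C^\infty(I,R^n)$. Suppose that $\int\psi\cdot\xi\,dt\ge0$ for every $[a,b]\subset I$ and every $\xi\in\mathrm{LC}[A_k[a,b];0]$. Then $\int\psi\cdot\xi\,dt=0$ for every smooth, compactly supported $\xi$ with $T\xi=0$.

**Proof.** It suffices to show that $g=\Pi^*\psi$ vanishes. Suppose the contrary. For $f\in\mathcal A$, the points $t$ at which all coefficients of $f(\hat x)$ vanish form a closed set. Since $\mathcal A$ is countable, Baire's theorem gives a point $t_0$, with $g(t_0)\ne0$, which lies on the boundary of none of these sets. For this choice of $t_0$, (7) holds on an interval $I_0$ about $t_0$ on which $g$ has no zero.

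Let $H_*$ be the first coefficient of $H(\hat x)$ which is not identically zero on $I_0$. Give $v_i^{(j)}$ the weight $j$. Let $p$ be the largest weight of a monomial of $H_*$ whose coefficient is not identically zero on $I_0$. Choose $t_1\in I_0$ at which the part of weight $p$ is a nonzero polynomial $H_{\rm top}$.

As in the preceding proof, there is a polynomial $V$, vanishing to order $\nu$ at $\pm1$, such that

$$H_{\rm top}(V,V',\dots)\not\equiv0,\qquad g(t_1)\cdot\int_{-1}^1V\,d\tau<0.$$

Put $v(t)=V((t-t_1)/\delta)$. As $\delta\to0$, the function $\delta^pH_*$, evaluated on $v$ at $t=t_1+\delta\tau$, converges in $C^\infty[-1,1]$ to the nonzero polynomial $H_{\rm top}(V,V',\dots)$. Some derivative of this limit is a nonzero constant. Thus $v$ is admissible on $[t_1-\delta,t_1+\delta]$ for small $\delta$. On this interval,

$$\int\psi\cdot\Pi v\,dt=\int g\cdot v\,dt<0$$

for small $\delta$, contrary to Lemma 4.2 and the hypothesis. ∎

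## 5. Multiplier Rules

A right inverse is no longer assumed. Let $L$ be a $C^\infty$ function near the graph of $j^rx_0$.

**Definition 5.1.** The arc $x_0$ is a *weak minimizer* of (1) if, for some finite $k\ge r$ and every $[a,b]\subset I$, the point $\xi=0$ is a local minimizer of $\int_a^bL(t,j^r(x_0+\xi))\,dt$ on $A_k[a,b]$.

The classical notion is the case $k=r$. Put

$$\psi=\sum_j(-D)^jL_{x^{(j)}}(t,j^rx_0).$$

The Euler–Lagrange equation of $\eta L+\lambda\cdot\varphi$ at $x_0$ is

$$\eta\psi+T^*\lambda=0. \tag{10}$$

**Theorem 5.1.** Let $\varphi$ be analytic, and let $x_0$ be a $C^\infty$ weak minimizer of (1).

(a) There is a dense open subset of $I$ on each component of which (10) holds with a constant $\eta\in\{0,1\}$ and a smooth $\lambda$, the pair $(\eta,\lambda(t))$ being nowhere zero.

(b) If $T$ has a right inverse $Q$ on $I$, then (10) holds on all of $I$ with $\eta=1$ and a unique smooth $\lambda$, namely $\lambda=-Q^*\psi$.

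**Proof.** By minimality, $\psi$ satisfies the hypothesis of Theorem 4.2. In case (b), it therefore annihilates $(1-QT)\xi$ for every test function $\xi$. This means that $\psi=T^*Q^*\psi$. Uniqueness follows from $Q^*T^*=1$.

For (a), it suffices to find, in any given subinterval, a smaller one on which the conclusion holds. A maximal disjoint family of such intervals then has dense union.

The coefficients of $T$ and their derivatives generate a countable algebra over the rationals. Choose $t_0$ in the given subinterval so that it is not on the boundary of the zero set of any member of this algebra. Every nonzero germ of a member is then nonzero at $t_0$. The quotients of these germs form a differential field of smooth germs. By Theorem 2.2, $U_1TU_2$ is diagonal for some invertible operators $U_1,U_2$ over this field.

If each of the $m$ rows contains a nonzero entry of order zero, then $T$ has a right inverse near $t_0$, and (b) applies. Otherwise, some row is zero or has an entry of positive order. The adjoint diagonal system then has a nonzero smooth solution germ $\tilde\lambda$. The germ $\lambda=U_1^*\tilde\lambda$ is nonzero and satisfies $T^*\lambda=0$. Take $\eta=0$ and an interval on which $\lambda$ has no zero. ∎

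**Theorem 5.2.** Let $\varphi$, $L$, and the weak minimizer $x_0$ be analytic. Then (10) holds on all of $I$ with a constant $\eta\in\{0,1\}$ and a real hyperfunction $\lambda$, not both zero. The multiplier $\lambda$ is analytic outside a discrete subset of $I$. Moreover, if $T^*\lambda=0$ has no nonzero analytic solution on any subinterval, then $\eta=1$ and $\lambda$ can be taken to be a distribution.

**Proof.** Diagonalize $T$ over the field of real meromorphic functions on $I$.

Suppose first that a right inverse $Q$ with meromorphic coefficients results. Theorem 5.1(b), applied between the poles, shows that the meromorphic function $\lambda=-Q^*\psi$ satisfies (10) with $\eta=1$. The real part of the distribution $\lambda(t+i0)$ then satisfies (10) on $I$.

Otherwise, as in the preceding proof, the adjoint diagonal system has a nonzero local solution. For a sufficiently small positive continuous function $\rho$, the simply connected region

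$$\{t+is:t\in I,\ 0<s<\rho(t)\}$$

contains no singular point of that system or of $U_1,U_2$. Thus $T^*\lambda=0$ has a nonzero holomorphic solution in this region, which continues analytically across $I$ outside a discrete set. Its boundary value is a nonzero hyperfunction. Either its real or its imaginary part gives the conclusion with $\eta=0$. This second case is excluded by the last hypothesis of the theorem. ∎

**Remark 5.1.** Like every Fritz John rule, (10) says nothing about $L$ where $T^*\lambda=0$ has a nonzero solution. The content of the two theorems is that this linear obstruction is the only one, however singular the constraint may be near $x_0$.

General cost functions and inequality constraints can be included when $T$ has a right inverse.

**Theorem 5.3.** Assume the hypotheses of Theorem 4.1, and let $X=C_0^k[a,b]$, $k\ge r$. Let $f$, $g$, and $Y_-$ be as in Theorem 2.1. Suppose that $0$ is a local minimizer of $f$ on $A_k[a,b]\cap g^{-1}(Y_-)$. Then there exist $\eta\ge0$ and $y^*\in Y^*$, not both zero, and a distribution $z'$ on $(a,b)$, such that:

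(i) $\eta f'(0)\xi+y^*g'(0)\xi+z'(T\xi)=0$ for every test function $\xi$ on $(a,b)$;

(ii) $y^*\le0$ on $Y_-$;

(iii) $y^*g(0)=0$.

**Proof.** By Theorem 4.1, the test functions annihilated by $T$ form a subspace of the local cone. Apply Theorem 2.1 to this subspace, and put $z'=-(\eta f'(0)+y^*g'(0))\circ Q$. The left side of (i) is then $(\eta f'(0)+y^*g'(0))\Pi\xi$, which is zero. ∎

**Corollary 5.1.** Assume the hypotheses of Theorem 4.1. Let $x_0$ be a weak minimizer of (1), and let $\lambda$ be the multiplier of Theorem 5.1(b). Then the second variation of $\int(L+\lambda\cdot\varphi)\,dt$ at $x_0$ is nonnegative on every test function $\xi$ with $T\xi=0$.

**Proof.** Theorem 4.1 gives feasible arcs $x_0+\epsilon_i\xi+o(\epsilon_i)$ in $C^k$. On these arcs, the integral coincides with the cost, and its first variation at $x_0$ is zero. Divide its increment by $\epsilon_i^2$ and pass to the limit. ∎

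## 6. Examples

The first example shows that analyticity of $\varphi$ cannot be replaced by smoothness in Theorems 4.1, 4.2, and 5.1–5.3.

**Example 6.1.** Let $I=(1,2)$. The unknowns are a real function $u$ and a complex function $y$, so that $n=3$. For $u\ne0$, put

$$\beta=e^{1/u^2},\qquad S=-(t+i)\beta,\qquad DS=-\beta\left[1-2(t+i)u'/u^3\right],$$

and define

$$a=1/DS,\qquad b=a\exp(-S-\beta^2).$$

Put $a=b=0$ for $u=0$. For every real $s$,

$$|1+(t+i)s|^2\ge1/(1+t^2).$$

It follows that all partial derivatives of $a$ and $b$ tend to zero as $u\to0$, locally uniformly in $(t,u')$. Thus $a$ and $b$ are $C^\infty$ functions of $(t,u,u')$, flat on $u=0$.

Consider the two real constraints

$$y+ay'-b=0,$$

with $L=u$ and $x_0=0$. Wherever $u\ne0$, a solution satisfies

$$(e^Sy)'=\exp(-\beta^2)>0.$$

Suppose that the solution is $C^1$ and compactly supported. Since $\operatorname{Re}S=-t\beta$, the function $e^Sy$ tends to zero at both ends of any component of $\{u\ne0\}$. This contradicts the last equation. Hence $u=0$, and then $y=0$. The arc $x_0$ is the only competitor, so it is a weak minimizer.

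The linearization is $T(u,y)=y$, which has a right inverse with constant coefficients. Equation (10) reads $\eta=0$, $\lambda=0$. The rule therefore fails on every subinterval, whatever class of multipliers is allowed.

**Remark 6.1.** In Example 6.1, $DS$ has no real zeros, although it vanishes at a complex value of $u'$. The last step in the proof of Theorem 3.1 uses a zero of exactly this kind to exclude such an obstruction for analytic constraints.

The second example shows that the multiplier in Theorem 5.2 cannot always be a measure. Thus the discontinuous multipliers considered in Ref. 1 are needed here as well.

**Example 6.2.** Let $I=(-1,1)$, $x_0=0$, and

$$L=x_1,\qquad\varphi=t^2x_1-tx_2'+x_2.$$

Every $C^1$ solution has $x_2(0)=0$ and satisfies $x_1=(x_2/t)'$ for $t\ne0$. The quotient $x_2/t$ is continuous at $0$. Hence $\int x_1\,dt=0$ for every compactly supported solution, and $x_0$ is a weak minimizer. Equation (10) becomes

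$$\eta+t^2\lambda=0,\qquad(t\lambda)'+\lambda=0.$$

If $\lambda$ is a Radon measure, the first equation forces $\eta=0$ and makes $\lambda$ a multiple of the Dirac mass at $0$. The second equation then gives $\lambda=0$. In particular, the dense open set in Theorem 5.1(a) cannot be replaced by $I$. On the other hand, both equations hold with

$$\eta=1,\qquad\lambda=-\operatorname{Re}\,(t+i0)^{-2}.$$
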